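# A second phase transition for denoising with optimized sampling schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an optimized sampling scheme, signals from a union of subspaces can be recovered from some number $m_0$ of rows of a unitary matrix. From then on, the known bounds on the error due to Gaussian noise decay like $1/\sqrt m$. We ask when the smallest achievable error itself begins to follow this law. The answer is a second threshold $m_1$, which can be as large as the geometric mean of $m_0$ and the ambient dimension. For $m\gg m_1$, the minimax error over all non-adaptive sampling schemes and all decoders is within a factor $1+o(1)$ of its large-sample asymptote, for every conic prior in the class. Before $m_1$, the constant in front of $1/\sqrt m$ can follow an essentially arbitrary non-increasing curve. In particular, it can fall by a power of the dimension while $m$ grows by a constant factor. Such priors include ranges of ReLU networks, and the delay persists, up to logarithmic factors, under adaptive sampling.

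## 1. Introduction

In compressed sensing with subsampled unitary matrices, a signal $x_0$ in or near a prior set $\mathcal Q\subseteq\mathbb R^n$ is to be estimated from
$$b=SFx_0+\frac{\sigma}{\sqrt m}\,g .$$
Here $F$ is unitary, $S$ selects $m$ of its rows with repetitions allowed, and $g$ is Gaussian noise. We assume that $\mathcal Q-\mathcal Q$ lies in a union of $M$ subspaces of dimension at most $\ell$, as it does for sparse priors and ReLU generative priors.

### Optimized sampling and denoising

Optimized sampling draws rows in proportion to their squared local coherences $\alpha_j^2$ [1, 3, 11, 20]. Plan, Scott, Sheng and Yilmaz [15] proved that this scheme denoises. Once $m\gtrsim\|\alpha\|_2^2\log(2\ell M)$, preconditioned least squares recovers $x_0\in\mathcal Q$, with probability $0.99$, to accuracy
$$\|\hat x-x_0\|_2\lesssim\frac{\sigma}{\sqrt m}\|\alpha\|_2\big(\sqrt\ell+\sqrt{\log M}\big). \tag{1.1}$$
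Their experiments compare the slope of the error, just past this phase transition, with $-1/2$.

This suggests that there are two regimes: recovery becomes possible, and further measurements then average out the noise. We ask whether this holds for the best achievable error.

> How many measurements are needed before a larger budget is worth no more than repeating the measurements already taken?

### A second phase transition

Local coherences can hide a long delay. Suppose each signal consists of a part spread evenly over all rows and a faint tone on one of $N$ special rows, where the tone identifies the signal. If the tone carries a fraction $1/N$ of the energy, the special rows add only $O(1)$ to $\|\alpha\|_2^2$.

A scheme that cycles through the special rows captures a fraction $1/N^2$ of the energy per measurement, against $1/n$ elsewhere. This is a large gain when $N\ll\sqrt n$. It is unavailable while $m\ll N$, because the tone is then likely to be missed. We determine how long such a delay can last.

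**Contributions**

- We define an explicit threshold $m_1$. Theorem 2.5 shows that beyond it the minimax error obeys the $1/\sqrt m$ law with its exact limiting constant, even though that constant is not known in closed form.
- Theorem 2.7 shows that $m_1$ is sharp for general coherence profiles, and that before $m_1$ the constant can decrease along a prescribed curve.
- Theorem 3.3 gives an explicit scheme for least squares. For $m\gtrsim m_1$ it replaces the factor $\|\alpha\|_2\ge1$ in (1.1) by $\sqrt{n_*/n}\le1$, where $n_*$ is an effective bandwidth of the prior.
- Section 4 shows that adaptivity does not remove the delay, and that the gain at $m_1$ can require a loss of stability to model mismatch.

**Notation**

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We treat $\mathbb C^m$ as a real Euclidean space with inner product $\langle u,v\rangle=\operatorname{Re}u^*v$, and define standard Gaussian vectors accordingly. We write $[n]=\{1,\dots,n\}$ and $\Pi_{\mathcal Q}$ for a nearest-point map. The letters $C,C',C_1$ denote absolute constants, and $\lesssim,\asymp$ hide absolute constants.

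## 2. Main result

**Definition 2.1 (Sampling scheme).** A *sampling scheme* is an arbitrary random sequence $\omega_1,\dots,\omega_m\in[n]$, chosen independently of the signal and the noise. Its sampling matrix $S$ has rows $\sqrt{n/m}\,e_{\omega_i}^*$.

**Setup 2.2.** We use the model of [15], with a conic prior.

*Prior.* Let $n\ge3$. The set $\mathcal Q\subseteq\mathbb R^n$ is closed, contains a nonzero vector, and is invariant under positive scalings. The set $\mathcal T\supseteq\mathcal Q-\mathcal Q$ is a union of at most $M$ subspaces of $\mathbb R^n$, each of dimension at most $\ell$. We put
$$L:=\log(nM),\qquad x^\perp:=x_0-\Pi_{\mathcal Q}x_0 .$$

*Measurements.* The unitary matrix $F\in\mathbb K^{n\times n}$ has rows $f_j^*$, with local coherences
$$\alpha_j:=\sup\{|f_j^*h|:h\in\mathcal T,\ \|h\|_2\le1\}.$$
We observe $b=SFx_0+\sigma g/\sqrt m$, where $g$ is standard Gaussian in $\mathbb K^m$.

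*Reconstruction.* A *decoder* $\hat x$ is any measurable, possibly randomized, function of $(S,b)$.

**Definition 2.3 (Noise constant).** Let
$$\kappa_m:=\frac m{\sigma^2}\,\inf_{S,\hat x}\ \sup_{x_0\in\mathcal Q}\mathbb E\|\hat x-x_0\|_2^2,\qquad \kappa_*:=\inf_m\kappa_m,$$
where the first infimum runs over all schemes with $m$ measurements and all decoders.

Since $\mathcal Q$ is a cone, $\kappa_m$ does not depend on $\sigma$. Repeating each measurement $k$ times shows that $\kappa_{km}\le\kappa_m$. The best root mean squared error is $\sigma\sqrt{\kappa_m/m}$, so our question is when $\kappa_m$ comes close to $\kappa_*$.

**Definition 2.4 (Bandwidth and thresholds).** A vector $w\in\mathbb R_+^n$ is *admissible* if
$$\sum_jw_j|f_j^*h|^2\ge\|h\|_2^2\qquad\text{for all }h\in\mathcal T .$$
The *effective bandwidth* $n_*$ is the least value of $\|w\|_1$ over admissible $w$. Order the rows so that $\alpha_1\ge\dots\ge\alpha_n$, set $\alpha_j=0$ for $j>n$, and define
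$$m_0:=\|\alpha\|_2^2L,\qquad m_1:=\min\big\{k\in\mathbb N:\ k\ge L\ \text{ and }\ k\ge n_*L\,\alpha_{k+1}^2\big\}. \tag{2.1}$$

The all-ones vector is admissible, so $1\le n_*\le n$. The number $m_0$ is the sample complexity of [15], with $\log n$ in place of $\log\ell$.

**Theorem 2.5 (Onset of optimal denoising).** Under Setup 2.2, let $0<\varepsilon\le1/2$ and suppose that
$$m\ge C\varepsilon^{-2}\log(1/\varepsilon)\,m_1 .$$
Then $\kappa_*\le\kappa_m\le(1+\varepsilon)\kappa_*$.

**Remark 2.6.** The inequalities $\alpha_{k+1}^2\le\|\alpha\|_2^2/k$ and $n\|\alpha\|_\infty^2\ge\|\alpha\|_2^2\ge1$ give
$$m_1\lesssim L+\sqrt{n_*m_0}\qquad\text{and}\qquad m_1\lesssim n\|\alpha\|_\infty^2L .$$
By the first bound, on the order of $L+\sqrt{nm_0}$ measurements always suffice. By the second, $m_1\lesssim m_0$ when the local coherences are all comparable. A gap between the two thresholds therefore arises only for uneven coherences, which is the setting optimized sampling is designed for.

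The converse describes what can happen before $m_1$.

**Theorem 2.7 (The noise constant before the second threshold).** Let $F$ be any real orthogonal matrix. Fix $\beta_1\ge\dots\ge\beta_n\ge3/\sqrt n$, an integer $M\ge n^4$, and $\nu\in[1,n]$. Define $\bar m_0,\bar m_1$ by (2.1) with $(\beta,\nu)$ in place of $(\alpha,n_*)$, and assume that
$$CL\le\bar m_1\le\nu . \tag{2.2}$$
For every non-increasing $\varphi:(0,\infty)\to[\nu,n]$ there are $\mathcal Q,\mathcal T$ as in Setup 2.2, with $\ell=2$, $\alpha_j\le\beta_j$ for all $j$, and $n_*\le\nu$, such that the following hold.

1. If $m\ge C\bar m_1$, then $\kappa_m\le CL\nu/n$.
2. If $m\ge CL$, then $\kappa_m\le CL\varphi(m/C)/n$.
3. If $m\le\bar m_1/C$, then $\kappa_m\ge L\varphi(Cm)/(Cn)$.

Item 3 depends only on the number of distinct rows. For any $m$, any scheme using at most $k\le\bar m_1/C$ distinct rows, and any decoder, some $x_0\in\mathcal Q$ satisfies
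$$\mathbb P\Big(\|\hat x-x_0\|_2^2\ge\frac{\sigma^2}{m}\cdot\frac{L\varphi(Ck)}{Cn}\Big)\ge\frac14 . \tag{2.3}$$

Both theorems are proved in Section 6.

**Remark 2.8.** Condition (2.2) holds whenever the thresholds are separated, in the sense that $\bar m_1\ge C\bar m_0$. Indeed $\bar m_0\ge L$, and whenever $\bar m_1\ge CL$, minimality in (2.1) gives
$$\beta_{\bar m_1}^2\ge\frac{\bar m_1}{2\nu L}. \tag{2.4}$$
Hence $\bar m_0\ge\bar m_1^2/(2\nu)$, which forces $\bar m_1\le\nu$.

**Remark 2.9.** Take $\varphi\equiv n$ and $\nu\ll n$. Then $\kappa_m\asymp L$ for $CL\le m\le\bar m_1/C$, and $\kappa_m$ has dropped by a factor $\gtrsim n/\nu$ by the time $m=C\bar m_1$. So the threshold of Theorem 2.5 cannot be lowered by more than a constant factor in terms of these parameters.

The geometric mean is attained. For $K\ge9$ and $\nu\gg KL$, put $N=\lceil\sqrt{\nu KL}\rceil$, and let $\beta_j^2=K/N$ for $j\le N$ and $\beta_j^2=9/n$ otherwise. Then $\bar m_0\asymp KL$ and $\bar m_1\asymp\sqrt{\nu\bar m_0}$.

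For instance, with $K=9$, $M=n^4$ and $\nu=\sqrt n$, recovery is possible from $m\asymp\log n$ measurements. The optimal error then drops by a factor $\gtrsim n^{1/4}$ at $m\asymp n^{1/4}\sqrt{\log n}$. Truncated power laws $\varphi$ instead produce error curves with any slope steeper than $-1/2$.

## 3. Denoising beyond the second threshold

In the lemmas and proofs we rescale to $x=\sqrt n\,x_0/\sigma$ and $y=\sqrt m\,b/\sigma$, so that
$$y_i=f_{\omega_i}^*x+g_i . \tag{3.1}$$
In these units the minimax risk is $n\kappa_m/m$. A scheme may use fewer than $m$ measurements, since extra ones can be ignored.

### 3.1. Weighted sampling

**Definition 3.1 (Weighted scheme).** For admissible $w$, let
$$\Gamma(w):=L+\sum_j\min(1,Lw_j\alpha_j^2),\qquad \mu_j:=\frac{mw_j}{4\|w\|_1}+\min(1,16Lw_j\alpha_j^2).$$
Row $j$ is measured $N_j$ times. Here $N_j=\lceil\mu_j\rceil$ if $\mu_j\ge1$, and the remaining $N_j$ are independent Bernoulli$(\mu_j)$ variables. Put $d_j^2:=w_j/\mathbb EN_j$, with $0/0=0$, and $\widetilde D:=\operatorname{Diag}(d_{\omega_i})$.

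**Lemma 3.2 (Lower isometry).** If $m\ge128\,\Gamma(w)$, then with probability at least $1-2/(nM)$ we have $\sum_jN_j\le m$ and
$$\frac12\|h\|_2^2\le\sum_jN_jd_j^2|f_j^*h|^2\le\frac{4\|w\|_1}{m}\sum_jN_j|f_j^*h|^2\qquad\text{for all }h\in\mathcal T .$$

**Theorem 3.3 (Least squares with weighted sampling).** Under Setup 2.2, let $w$ be admissible, $m\ge128\,\Gamma(w)$, $x_0\in\mathbb R^n$ and $0<\delta<1$. Sample as in Definition 3.1, and let $\hat x$ minimize $\|\widetilde D(SFz-b)\|_2$ over $z\in\mathcal Q$. With probability at least $1-2\delta-2/(nM)$, at most $m$ measurements are taken and
$$\|\hat x-x_0\|_2\lesssim\frac{\sigma}{\sqrt m}\sqrt{\frac{\|w\|_1}{n}}\Big(\sqrt\ell+\sqrt{\log(M/\delta)}\Big)+\sqrt{\frac{\|w\|_\infty}{\delta}}\,\|x^\perp\|_2 .$$
Moreover, $\kappa_m\lesssim(\ell+\log M)\|w\|_1/n$.

The proofs use standard tools and are in Appendix A.

For the all-ones vector, $\Gamma(w)\le2m_0$, and the noise term is (1.1) without the factor $\|\alpha\|_2$. This case mixes uniform and coherence-based sampling, a device also found in [18]. For an admissible $w$ with $\|w\|_1=n_*$, splitting the sum at $j=m_1$ gives
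$$\Gamma(w)\le L+m_1+n_*L\alpha_{m_1+1}^2\le3m_1 . \tag{3.2}$$

### 3.2. Rounding fractional measurements

Theorem 3.3 does not imply Theorem 2.5, since $\kappa_*$ may be far below its upper bound. To reach $\kappa_*$, we shrink a nearly optimal scheme with a very large budget down to budget $m$. The result asks for fractions of measurements, which must be rounded without losing accuracy.

We first spend a small part of the budget to locate each $f_j^*x$.

**Lemma 3.4 (Localization).** Let $m'\ge384\,m_1$. There is an estimator $z$, based on at most $m'$ measurements of fixed rows and taking countably many values in $\mathcal Q$, such that for every $x\in\mathcal Q$,
$$|f_j^*(z-x)|\le4\alpha_j\sqrt{n_*/m'}\,(2Z+1)\qquad\text{for all }j .$$
Here $Z\ge0$ depends only on the noise in these measurements, and $\mathbb P(Z>u)\le4nMe^{-u^2/2}$.

For $t\in\mathbb R_+^n$, the *observation with precision $t$* is
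$$Y^t:=\big(t_jf_j^*x+\sqrt{t_j}\,g_j\big)_{j\in[n]} .$$
When $t$ has integer entries, $Y_j^t$ is the sum of $t_j$ measurements of row $j$, and $Y^t$ is a sufficient statistic for those measurements. For a random signal $X$, let
$$\operatorname{mmse}(t):=\mathbb E\|X-\mathbb E[X\mid Y^t]\|_2^2 .$$

**Lemma 3.5 (Rounding).** Suppose $X$ takes finitely many values, and each $f_j^*X$ lies in a fixed ball of radius $\rho_j$ in $\mathbb K$. Let $N_j=\lfloor t_j\rfloor+B_j$, where the $B_j$ are independent Bernoulli variables with means
$$\pi_j=\min\big(1,\ e^{2\rho_j^2}(t_j-\lfloor t_j\rfloor)\big).$$
Then $\mathbb E\operatorname{mmse}(N)\le\operatorname{mmse}(t)$.

These lemmas explain (2.1). After $m$ measurements, the uncertainty in row $j$ is at most about $\alpha_j\sqrt{n_*L/m}$ noise standard deviations. Where this is small, rounding is nearly free. Each other row costs at most one extra measurement, and $m_1$ is the budget at which those rows become affordable.

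### 3.3. Applications

**Generative priors.** Consider a bias-free ReLU network with latent dimension $k$, depth $d$ and widths at most $n$. Its range is a cone with $L\lesssim kd\log n$ [15, Section 3.3], so
$$m_1\lesssim kd\log n+\|\alpha\|_2\sqrt{n_*kd\log n}.$$

The priors in our lower bounds are unions of rays spanned by at most $\sqrt M$ vectors $q_1,q_2,\dots$. Every such union is the range of a network with two inputs and one hidden layer, namely $G(z)=\sum_a\phi_a(z)q_a$ with
$$\phi_a(z)=(z_1-(2a-1)z_2)_+-2(z_1-2az_2)_++(z_1-(2a+1)z_2)_+ .$$
Indeed $\phi_a\ge0$, and $\phi_a(z)>0$ exactly when $z_2\ne0$ and $|z_1/z_2-2a|<1$.

**Sparse priors.** For $k$-sparse vectors, $L\lesssim k\log n$. For Fourier measurements of images that are sparse in the Haar basis, the coherence estimates of [11] and Cauchy–Schwarz give $\alpha_j^2\lesssim k/j$. Thus $m_1\lesssim k\sqrt{n\log n}$. Up to a factor depending on $\varepsilon$, this many measurements achieve, within $1+\varepsilon$, the best noise constant available at any budget.

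## 4. Adaptivity and model mismatch

An *adaptive* scheme may choose $\omega_i$ after seeing the first $i-1$ measurements. It can search for the informative rows, but in the worst case this saves at most logarithmic factors.

**Theorem 4.1 (Adaptive schemes).** Under the hypotheses of Theorem 2.7, there are $\mathcal Q,\mathcal T$ with $\ell=2$, $\alpha_j\le\beta_j$ and $n_*\le\nu$ that satisfy item 1 and have the following property. For any $m$, any adaptive scheme using at most $\bar m_1/(C\log n)$ distinct rows, and any decoder, some $x_0\in\mathcal Q$ satisfies
$$\mathbb P\Big(\|\hat x-x_0\|_2^2\ge\frac{\sigma^2}m\cdot\frac L{C\log n}\Big)\ge\frac12 .$$

The gain at $m_1$ comes from trusting a faint part of the signal, which has a cost when the model is inexact.

**Proposition 4.2 (Cost in stability).** Let $\mathcal Q$ be the prior constructed for Theorem 2.7. For any $m$, any scheme (adaptive or not) and any decoder, some $x_0\in\mathbb R^n$ satisfies
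$$\|x^\perp\|_2^2\le\frac{\bar m_1}{\nu}\cdot\frac{\sigma^2L}m\qquad\text{and}\qquad\mathbb P\Big(\|\hat x-x_0\|_2^2\ge\frac{\sigma^2L}{Cm}\Big)\ge\frac12 .$$

On this prior, a high-probability guarantee whose noise term is much smaller than $\sigma\sqrt{L/m}$ must therefore multiply $\|x^\perp\|_2$ by a factor $\gtrsim\sqrt{\nu/\bar m_1}$. The weights used to prove item 1 have $\|w\|_\infty\asymp\nu/\bar m_1$. Hence the factor $\sqrt{\|w\|_\infty}$ in Theorem 3.3 is sharp.

## 5. Noise thresholds in the literature

The closest results are [15] and its sequel [16]. The sequel samples the most coherent rows deterministically, as we also do, and replaces $\|\alpha\|_2$ in (1.1) by a quantity that is no larger and decreases with $m$. Both give upper bounds for a specific scheme and decoder, so neither determines when the optimal constant stabilizes.

For Gaussian matrices and $\ell_1$ methods, the noise sensitivity has a single phase transition, located at the noiseless one [9]. For sparse vectors, the best noise constant is known up to absolute factors [6]. Adaptive selection of rows is studied in [8], and minimax sampling thresholds for a single subspace under a prescribed random design in [22].

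In the language of experimental design [19], $1/n_*$ is an E-optimal value restricted to $\mathcal T$, and Theorem 2.5 is a rounding theorem for the minimax risk over a nonlinear model. Spectral rounding [2] needs on the order of $\dim(\operatorname{span}\mathcal Q)/\varepsilon^2$ measurements. For sparse priors this dimension is $n$, so that approach gives no compression. The estimator of [5] avoids the dimension, but it loses a constant factor and adds the squared signal amplitude to the noise variance. On a cone this amplitude is unbounded. To our knowledge, neither the threshold $m_1$ nor the transition at it has been identified before.

Several of our tools have established antecedents. Lemma 3.5 compares two channels in the "less noisy" order. The $\chi^2$ description of this order, its tensorization, and comparisons with erasure channels are developed in [13, 17]. The Itô computation is a standard one in filtering and stochastic localization [10, 12]. Localizing with a preliminary estimate is familiar from asymptotic equivalence theory [14]; see [4] for random designs. The estimator in Lemma 3.4 is modelled on the constraint in the Dantzig selector [7].

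## 6. Proofs

We work in the units (3.1) throughout.

### 6.1. Onset of optimal denoising

*Proof of Lemma 3.4.* By Lemma 3.2 and (3.2), there is a matrix $A$ made of at most $m'$ rows of $F$, with repetitions allowed, such that $\|Ah\|_2^2\ge\lambda\|h\|_2^2$ on $\mathcal T$. Here $\lambda=m'/(8n_*)$.

Let $\mathcal U$ be one of the subspaces forming $\mathcal T$. The maps $Ah\mapsto\operatorname{Re}f_j^*h$ and $Ah\mapsto\operatorname{Im}f_j^*h$ are well-defined real linear functionals on $A\mathcal U$, of norm at most $\alpha_j/\sqrt\lambda$. Each nonzero one equals its norm times $\langle\psi,\cdot\rangle$ for some unit vector $\psi$.

Let $\Psi$ collect these at most $2nM$ unit vectors, and set $\|v\|_\Psi=\max_{\psi\in\Psi}|\langle\psi,v\rangle|$. Then
$$|f_j^*h|\le\sqrt{2/\lambda}\;\alpha_j\|Ah\|_\Psi\qquad(h\in\mathcal T,\ j\in[n]).$$
Fix a dense sequence in $\mathcal Q$, and let $z$ be its first element with
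$$\|Az-y\|_\Psi<1+\inf_{x'\in\mathcal Q}\|Ax'-y\|_\Psi .$$
With $Z=\|g\|_\Psi$, the triangle inequality gives $\|A(z-x)\|_\Psi\le2Z+1$. Since $z-x\in\mathcal T$, the claimed inequality follows. The tail bound on $Z$ is a union bound. ∎

*Proof of Lemma 3.5.* We begin with a single row. Let $(\xi,U)\in\mathbb R\times\mathbb K$ take finitely many values, with $U$ in a ball of radius $\rho$. Identify $\mathbb K$ with $\mathbb R$ or $\mathbb R^2$. Let $Y_\theta=\theta U+W_\theta$, where $W$ is an independent standard Brownian motion, and put $V(\theta)=\operatorname{Var}(\mathbb E[\xi\mid Y_\theta])$. We claim that
$$V(\theta)\le\min(1,\theta e^{2\rho^2})\,V(1)\qquad(0\le\theta\le1). \tag{6.1}$$

The posterior given the path up to time $\theta$ depends only on $Y_\theta$. Write $\mathbb E_\theta$ and $\operatorname{Cov}_\theta$ for its moments. The filtering equation [12, Chapter 8] states that, for every function $\phi$ of $(\xi,U)$,
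$$d\,\mathbb E_\theta\phi=\operatorname{Cov}_\theta(\phi,U)\cdot d\widetilde W_\theta,$$
where $\widetilde W_\theta=Y_\theta-\int_0^\theta\mathbb E_sU\,ds$ is a Brownian motion. Let $\gamma_\theta=\operatorname{Cov}_\theta(\xi,U)$. By the Itô isometry,
$$V(\theta)=\int_0^\theta\mathbb E|\gamma_s|^2\,ds,$$
so $V$ is non-decreasing.

Apply the product rule to $\gamma_\theta=\mathbb E_\theta[\xi U]-\mathbb E_\theta\xi\,\mathbb E_\theta U$. This gives
$$d\gamma_\theta=-\Sigma_\theta\gamma_\theta\,d\theta+d(\text{martingale}),\qquad\Sigma_\theta:=\operatorname{Cov}_\theta(U).$$
All integrands are bounded, and $\|\Sigma_\theta\|\le\rho^2$. By Itô's formula, the drift of $|\gamma_\theta|^2$ is at least $-2\rho^2|\gamma_\theta|^2$. Hence $\Phi(\theta)=e^{2\rho^2\theta}\,\mathbb E|\gamma_\theta|^2$ is non-decreasing, and
$$V(\theta)\le\int_0^\theta\Phi\le\theta\int_0^1\Phi\le\theta e^{2\rho^2}V(1).$$
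This proves (6.1).

Now replace $t_j$ by $N_j$ for one index $j$ at a time, holding the other precisions fixed. Put $\theta=t_j-\lfloor t_j\rfloor$. By sufficiency, the observation of row $j$ may be split into two observations with independent noises and precisions $\lfloor t_j\rfloor$ and $\theta$.

Condition on the first of these and on the observations of all other rows. Apply (6.1) to the conditional law, with $U=f_j^*X$ and $\xi$ a coordinate of $X$. The observation of precision $\theta$ lowers the conditional variance of $\xi$ by $V(\theta)$ on average. A full measurement taken with probability $\pi_j$ lowers it by $\pi_jV(1)\ge V(\theta)$. Summing over coordinates and taking expectations shows that the replacement does not increase the mean squared error. ∎

*Proof of Theorem 2.5.* The constant $\kappa_*$ is finite by Theorem 3.3. We also have
$$n\kappa_*\ge1/16. \tag{6.2}$$
To see this, take two signals on a ray of $\mathcal Q$ at distance $k^{-1/2}$. With $k$ measurements, the laws of the data have relative entropy at most $1/2$, and hence total variation distance at most $1/2$. Under one of the two signals, any decoder errs by at least $k^{-1/2}/2$ with probability at least $1/4$.

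*Parameters.* Put $\eta=\varepsilon/10$ and $m'=\lfloor\eta m\rfloor$. With $C_1$ chosen in the last step, let
$$u^2=C_1\log(nM/\eta),\qquad\rho_j=4\alpha_j\sqrt{n_*/m'}\,(2u+1).$$
For $j>m_1$ we have $\alpha_j^2\le m_1/(n_*L)$, so $\rho_j^2\lesssim m_1\log(1/\eta)/(\eta m)$. Recall that $m_1\ge L$. If $C$ is large enough, the hypothesis on $m$ therefore gives
$$m'\ge384\,m_1,\qquad \eta^2m/3\ge u^2/2,\qquad e^{2\rho_j^2}\le1+\eta\quad(j>m_1). \tag{6.3}$$

*Shrinking a nearly optimal scheme.* Choose $k$, a scheme with $k$ measurements, and a decoder whose risk on $\mathcal Q$ is at most $(1+\eta)n\kappa_*/k$. Let $N^0$ be the random vector of row counts of this scheme. Put $\theta=(1-4\eta)m/k$ and $t=\theta N^0$.

For the signal $x$, the vector $Y^t/\sqrt\theta$ is an observation of $\sqrt\theta\,x\in\mathcal Q$ with precision $N^0$. By sufficiency, we can simulate the data of the chosen scheme from it, run the decoder, and divide by $\sqrt\theta$. Hence, for every finitely supported law on $\mathcal Q$,
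$$\mathbb E\operatorname{mmse}(t)\le R:=\frac{1+\eta}{1-4\eta}\cdot\frac{n\kappa_*}m .$$

*Rounding.* Given $t$, draw $N$ as in Lemma 3.5 with the radii $\rho_j$. For $z\in\mathcal Q$, let
$$\mathcal B_z=\{x\in\mathcal Q:|f_j^*(x-z)|\le\rho_j\text{ for all }j\}.$$
Lemma 3.5 gives $\mathbb E\operatorname{mmse}(N)\le R$ for every finitely supported law on $\mathcal B_z$. By Lemma B.1, some estimator $\hat x_z(N,Y^N)$ takes values in $\overline{\operatorname{conv}}\,\mathcal B_z$ and has risk at most $(1+\eta)R$ on $\mathcal B_z$.

By (6.3),
$$\mathbb E\Big[\sum_jN_j\,\Big|\,t\Big]\le m_1+(1+\eta)(1-4\eta)m\le(1-2\eta)m .$$
Bernstein's inequality shows that the overflow event $\sum_jN_j>(1-\eta)m$ has probability at most $e^{-\eta^2m/3}\le e^{-u^2/2}$.

*The scheme and decoder.* Take the measurements of Lemma 3.4. Unless there is overflow, also measure each row $j$ another $N_j$ times. The law of $N$ does not depend on $z$, so this is a non-adaptive scheme with at most $m$ measurements. The decoder computes $z$ from the first group of measurements and returns $\hat x_z(N,Y^N)$. In case of overflow it returns $z$.

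*The risk.* Fix $x\in\mathcal Q$. Let $\mathcal E$ be the event that $Z>u$ or there is overflow, so that $\mathbb P(\mathcal E)\le5nMe^{-u^2/2}$. Outside $\mathcal E$ we have $x\in\mathcal B_z$. Since $z$ is independent of $(N,Y^N)$,
$$\mathbb E\big[\|\hat x-x\|_2^2\mathbf 1_{\mathcal E^c}\big]\le\mathbb E\big[\|\hat x_z-x\|_2^2\mathbf 1_{\{x\in\mathcal B_z\}}\big]\le(1+\eta)R .$$

In all cases $\hat x\in\overline{\operatorname{conv}}\,\mathcal B_z$. Unitarity of $F$ then gives
$$\|\hat x-x\|_2\le8\|\alpha\|_2\sqrt{n_*/m'}\,(Z+u+1).$$
We have $\|\alpha\|_2^2\le n$, $n_*\le n$ and $\mathbb EZ^4\lesssim L^2$. By Cauchy–Schwarz,
$$\mathbb E\big[\|\hat x-x\|_2^2\mathbf 1_{\mathcal E}\big]\lesssim\frac{n^2u^2}{\eta m}\sqrt{nM}\,e^{-u^2/4}\lesssim\frac{(nM)^3}{\eta m}\Big(\frac\eta{nM}\Big)^{C_1/8}.$$
The implied constants here do not depend on $C_1\ge1$. For a large absolute $C_1$, this contribution is at most $\eta/(16m)$, which is at most $\eta n\kappa_*/m$ by (6.2). Since $\eta\le1/20$,
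$$\kappa_m\le\Big(\frac{(1+\eta)^2}{1-4\eta}+\eta\Big)\kappa_*\le(1+10\eta)\kappa_* .\qquad∎$$

### 6.2. Priors with a second phase transition

Applying $F^*$ to the prior reduces everything to $F=I$. By (2.2), we may assume that $n$ and $\bar m_1/L$ exceed any given absolute constant.

Call a family of unit vectors *separated* if $|\langle v,v'\rangle|\le1/2$ for distinct members. For two such members,
$$\tfrac12(c^2+c'^2)\le\|cv+c'v'\|_2^2\le\tfrac32(c^2+c'^2). \tag{6.4}$$
Two random vectors in $\{\pm d^{-1/2}\}^d$ violate separation with probability at most $2e^{-d/8}$. This set therefore contains separated families of every size up to $e^{d/16}$.

All our examples have the following form.

**Lemma 6.1 (Priors with faint bands).** Let $\mathcal A$ be an index set with $2\le|\mathcal A|\le\sqrt M$, and let $s\ge1$. Let $\mathcal J_0,\dots,\mathcal J_I\subseteq[\bar m_1]$ be disjoint nonempty *bands* of rows, with
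$$\sum_i|\mathcal J_i|\le\bar m_1/6,\qquad|\mathcal J_i|/s\le\bar m_1/(48L).$$
For each $i$, let $\nu_i\in[\nu,n]$, and let $(v_a^i)_{a\in\mathcal A}$ be a separated family supported on $\mathcal J_i$, with entries at most $s^{-1/2}$ in magnitude. Choose a separated family $(u_a)$ of normalized sign vectors on the remaining rows, and set
$$q_a=u_a+\sum_i\tau_iv_a^i,\qquad\tau_i^2=6|\mathcal J_i|/\nu_i .$$
Let $\mathcal Q=\bigcup_a\mathbb R_+q_a$ and $\mathcal T=\bigcup_{a\ne a'}\operatorname{span}(q_a,q_{a'})$. Then $\alpha_j\le\beta_j$ for all $j$. Moreover, for each $i$ we have $n_*\le\nu_i$ and
$$\kappa_m\lesssim L\nu_i/n\qquad\text{whenever }m\ge128(L+|\mathcal J_i|). \tag{6.5}$$

*Proof.* At least $n/2$ rows lie outside the bands, and $\sqrt M\le e^{L/2}\le e^{n/32}$. So the $u_a$ exist, and their squared entries are at most $2/n$. There are at most $M$ subspaces in $\mathcal T$, and $\sum_i\tau_i^2\le\bar m_1/\nu\le1$.

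Let $h=cq_a+c'q_{a'}$ with $a\ne a'$ and $c^2+c'^2=1$. By (6.4), $\frac12\le\|h\|_2^2\le3$. Hence $\alpha_j^2\le4\max_aq_a(j)^2$. Outside the bands this is at most $8/n\le\beta_j^2$. On $\mathcal J_i$, by (2.4), it is at most
$$\frac{24|\mathcal J_i|}{s\nu}\le\frac{\bar m_1}{2\nu L}\le\beta_j^2 .$$

Again by (6.4), $\sum_{j\in\mathcal J_i}h_j^2\ge\tau_i^2/2\ge\tau_i^2\|h\|_2^2/6$. Thus $w=(\nu_i/|\mathcal J_i|)\mathbf 1_{\mathcal J_i}$ is admissible. It satisfies $\|w\|_1=\nu_i$ and $\Gamma(w)\le L+|\mathcal J_i|$, so Theorem 3.3 gives (6.5). ∎

The next lemma is a form of Fano's argument. It lets us treat some rows by counting and the others by their energy.

**Lemma 6.2 (Testing).** Let $(x_a)$ be finitely many vectors at mutual distance at least $1$, and let $a$ be uniformly random. Let $\mathcal P\subseteq[n]$, $r\ge1$, $H>0$ and $\lambda=\sqrt{r/H}$. Consider a possibly adaptive scheme with two properties.

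1. For every $a$ and every realization, $\sum_{i:\,\omega_i\notin\mathcal P}x_a(\omega_i)^2\le H$.
2. If the signal is $\lambda x_a$ with its entries outside $\mathcal P$ set to zero, no rule identifies $a$ with probability greater than $e^{-3r}$.

Then for the signal $\lambda x_a$, every decoder satisfies $\mathbb P(\|\hat x-\lambda x_a\|_2\ge\lambda/2)\ge1/2$.

*Proof.* Let $\mathbb P$ and $\mathbb P_0$ be the joint laws of $a$ and the data, under the full and the zeroed signal respectively. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\lambda^2H/2=r/2$.

On the event $G=\{\|\hat x-\lambda x_a\|_2<\lambda/2\}$, the nearest-neighbour rule identifies $a$. Hence $\mathbb P_0(G)\le e^{-3r}$. Data processing gives $3r\,\mathbb P(G)-\log2\le r/2$, so $\mathbb P(G)<1/2$. ∎

*Proof of Theorem 2.7.* Let $s=\lceil8\log M\rceil$. Since $M\ge n^4$, we have $6.4L\le s\le8L$. Let $I$ be the largest integer with $2^I\le\bar m_1/(96L)$.

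For $0\le i\le I$, let the band $\mathcal J_i$ consist of $2^i$ blocks of $s$ rows each, numbered from $0$. The size conditions of Lemma 6.1 hold, and
$$\bar m_1/30\le|\mathcal J_I|\le\bar m_1/12 .$$
Put $\nu_i=\varphi(|\mathcal J_i|)$ for $i<I$, and $\nu_I=\nu$.

The indices are pairs $a=(a_1,a_2)$, with $a_1\in\{0,\dots,2^I-1\}$ and $a_2\in[J]$, where $J=\lfloor M^{1/4}\rfloor$. There are at most $nJ\le\sqrt M\le e^{s/16}$ of them. We can therefore choose a separated family $(\zeta_a)$ in $\{\pm s^{-1/2}\}^s$. Let $v_a^i$ be $\zeta_a$ placed on block number $a_1\bmod2^i$ of $\mathcal J_i$. Each family $(v_a^i)_a$ is separated, and we take $\mathcal Q,\mathcal T$ from Lemma 6.1.

*Upper bounds.* Item 1 is (6.5) with $i=I$. For item 2, take the largest $i\le I$ with $|\mathcal J_i|\le m/256$. It exists because $m\ge CL$, and (6.5) applies because $|\mathcal J_i|\ge L$. Either $i=I$ or $|\mathcal J_i|>m/512$. In both cases $\nu_i\le\varphi(m/512)$.

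*Lower bound.* Fix a realization $\omega$ with at most $k$ distinct rows. Let $\mathcal P$ be the union of the bands with at least $400k$ rows. It includes $\mathcal J_I$, because $k\le\bar m_1/C$. Every band outside $\mathcal P$ therefore has
$$\nu_i\ge\bar\nu:=\varphi(400k).$$

The magnitudes of the entries of $q_a$ depend only on $a_1$. Let $a_1$ be uniform.

- A row of $\mathcal P$ lies in the support of $q_a$ with probability at most $s/(400k)$.
- A row $j\notin\mathcal P$ has $\mathbb Eq_a(j)^2\le6/\bar\nu$. Indeed, this mean equals $6/\nu_i$ on $\mathcal J_i$ and is at most $2/n$ outside the bands.

By Markov's inequality, at least half of the values of $a_1$ satisfy both
$$\big|\{\omega_1,\dots,\omega_m\}\cap\mathcal P\cap\operatorname{supp}q_a\big|\le\frac s{100}\qquad\text{and}\qquad\sum_{i:\,\omega_i\notin\mathcal P}q_a(\omega_i)^2\le H:=\frac{24m}{\bar\nu}.$$

Fix such an $a_1$, and let $a_2$ be uniform. If the signal is zeroed outside $\mathcal P$, the law of the data depends on $a_2$ only through at most $s/100$ signs. Any rule then identifies $a_2$ with probability at most
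$$2^{s/100}/J\le3\cdot2^{s/100}e^{-s/32}\le e^{-s/50},$$
since $s$ is large. The $q_a$ are at mutual distance at least $1$, so Lemma 6.2 applies with $r=s/150$ and
$$\lambda^2=\frac{s\bar\nu}{3600\,m}.$$

This $\lambda$ depends on neither $\omega$ nor $a_1$. Averaging over both, the error is at least $\lambda/2$ with probability at least $1/4$. The same then holds for some fixed $a$. Returning to the original units multiplies squared errors by $\sigma^2/n$ and gives (2.3). Taking $k=m$ and enlarging $C$ gives item 3. ∎

*Proof of Proposition 4.2.* Apply Lemma 6.2 to the vectors $u_a$, with $\mathcal P=\emptyset$, $H=2m/n$ and $r=s/150$. The zeroed signal carries no information, and $1/|\mathcal A|\le e^{-3r}$. So for some $a$, the signal $\lambda u_a$ is estimated with error at least $\lambda/2$ with probability at least $1/2$, where $\lambda^2=sn/(300m)$.

The squared distance from this signal to $\lambda q_a\in\mathcal Q$ is $\lambda^2\sum_i\tau_i^2\le\lambda^2\bar m_1/\nu$. Rescaling and using $6.4L\le s\le8L$ completes the proof. ∎

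*Proof of Theorem 4.1.* Let
$$p=\Big\lfloor\frac{\bar m_1}{96L}\Big\rfloor,\qquad r=\Big\lfloor\frac{\log M}{4\log n}\Big\rfloor,\qquad s=16r .$$
Then $p$ is large, $r\ge1$, and $r\asymp L/\log n$. Use a single band $\mathcal J_0$ made of $s$ blocks of $p$ rows, with $\nu_0=\nu$.

Take $p^{2r}\le\sqrt M$ indices. For each index $a$, choose one row from every block, uniformly and independently. Let $v_a^0$ be the normalized indicator of the chosen rows. We need two properties.

- *The family is separated.* Two indices agree in more than $s/2$ blocks with probability at most $2^sp^{-s/2}$. Separation therefore fails with probability at most $(16/p)^{4r}$.
- *Any $r$ rows lie together in at most $2p^r$ of the supports.* It suffices to consider rows in distinct blocks. For those, the count is binomial with mean $p^r$. By Chernoff's bound and a union bound, the property fails with probability at most $2^{16r}p^re^{-p^r/3}$.

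For large $p$ the two failure probabilities sum to less than $1$. Fix a family with both properties. Lemma 6.1 then supplies the prior, the bounds on $\alpha$ and $n_*$, and item 1.

Consider an adaptive scheme using at most $k=\lfloor rp/200\rfloor\asymp\bar m_1/\log n$ distinct rows. Zero the signal outside $\mathcal P=\mathcal J_0$, and fix the noise and all internal randomness. The scheme followed by a guessing rule is now a decision tree. It asks at most $k$ questions of the form "is row $j$ in the support of $v_a^0$?"

Cut every path of this tree at its $r$-th positive answer. Each resulting path is determined by the positions of its positive answers, so there are at most
$$\sum_{i\le r}\binom ki\le(ek/r)^r$$
paths. A path with $r$ positive answers is followed by at most $2p^r$ indices. A path with fewer ends in a guess, which is correct for at most one index. The probability of a correct guess is therefore at most
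$$\Big(\frac{ek}r\Big)^r\,\frac{2p^r}{p^{2r}}\le2\Big(\frac e{200}\Big)^r\le e^{-3r}.$$
Lemma 6.2 applies with $H=2m/n$. For some $a$, it gives a squared error of at least $\sigma^2r/(8m)$ in the original units, with probability at least $1/2$. ∎

## 7. Conclusion

The number of measurements needed for recovery and the number needed for optimal denoising can differ by a power of the dimension. Beyond $m_1$, repeating measurements is essentially the best use of a larger budget. Before $m_1$, new rows can be worth far more than repetitions.

The threshold is sharp over priors with given bounds on coherence, bandwidth and number of subspaces, though an individual prior may stabilize earlier. The scheme and decoder of Theorem 2.5 come from an existence argument, and we do not claim that the dependence on $\varepsilon$ is optimal. It remains open whether adaptive schemes also reach their own limiting constant by $m_1$.

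## References

[1] B. Adcock, J. M. Cardenas and N. Dexter, *A unified framework for learning with nonlinear model classes from arbitrary linear samples*, arXiv:2311.14886, 2023.

[2] Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang, *Near-optimal discrete optimization for experimental design: a regret minimization approach*, Math. Program., 186 (2021).

[3] A. Berk, S. Brugiapaglia, Y. Plan, M. Scott, X. Sheng and O. Yilmaz, *Model-adapted Fourier sampling for generative compressed sensing*, NeurIPS Workshop on Deep Learning and Inverse Problems, 2023.

[4] L. D. Brown, T. T. Cai, M. G. Low and C.-H. Zhang, *Asymptotic equivalence theory for nonparametric regression with random design*, Ann. Statist., 30 (2002).

[5] R. Camilleri, J. Katz-Samuels and K. Jamieson, *High-dimensional experimental design and kernel bandits*, arXiv:2105.05806, 2021.

[6] E. J. Candès and M. A. Davenport, *How well can we estimate a sparse vector?*, Appl. Comput. Harmon. Anal., 34 (2013).

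[7] E. J. Candès and T. Tao, *The Dantzig selector: statistical estimation when p is much larger than n*, Ann. Statist., 35 (2007).

[8] M. A. Davenport, A. K. Massimino, D. Needell and T. Woolf, *Constrained adaptive sensing*, IEEE Trans. Signal Process., 64 (2016).

[9] D. L. Donoho, A. Maleki and A. Montanari, *The noise-sensitivity phase transition in compressed sensing*, IEEE Trans. Inform. Theory, 57 (2011).

[10] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal., 23 (2013).

[11] F. Krahmer and R. Ward, *Stable and robust sampling strategies for compressive imaging*, IEEE Trans. Image Process., 23 (2014).

[12] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[13] A. Makur and Y. Polyanskiy, *Comparison of channels: criteria for domination by a symmetric channel*, IEEE Trans. Inform. Theory, 64 (2018).

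[14] M. Nussbaum, *Asymptotic equivalence of density estimation and Gaussian white noise*, Ann. Statist., 24 (1996).

[15] Y. Plan, M. S. Scott, X. Sheng and O. Yilmaz, *Denoising guarantees for optimized sampling schemes in compressed sensing*, arXiv:2504.01046, 2025.

[16] Y. Plan, M. S. Scott and O. Yilmaz, *Partially deterministic sampling for compressed sensing with denoising guarantees*, arXiv:2604.04802, 2026.

[17] Y. Polyanskiy and Y. Wu, *Strong data-processing inequalities for channels and Bayesian networks*, in Convexity and Concentration, Springer, 2017.

[18] C. Poon, *On the role of total variation in compressed sensing*, SIAM J. Imaging Sci., 8 (2015).

[19] F. Pukelsheim, *Optimal Design of Experiments*, SIAM, 2006.

[20] G. Puy, P. Vandergheynst and Y. Wiaux, *On variable density compressive sampling*, IEEE Signal Process. Lett., 18 (2011).

[21] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

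[22] T. Weinberger, *Subspace uncertainty and sharp sampling thresholds on the Boolean cube*, arXiv:2610.12358, 2026.

## Appendix A. Recovery with weighted sampling

We use the following consequence of the matrix Chernoff inequality [21, Theorem 1.1]. Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le\theta$ and $\sum_i\mathbb EX_i\succeq I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-de^{-1/(8\theta)}$.

*Proof of Lemma 3.2.* We have $\mu_j\le\mathbb EN_j\le2\mu_j$. Hence $d_j^2\le4\|w\|_1/m$, which gives the second inequality. Also
$$\mathbb E\sum_jN_j\le m/2+32\,\Gamma(w)\le3m/4 .$$
By Bernstein's inequality, $\sum_jN_j>m$ has probability at most $e^{-m/48}\le e^{-L}$.

Fix one of the subspaces $\mathcal U$ forming $\mathcal T$. Consider the independent real quadratic forms $h\mapsto N_jd_j^2|f_j^*h|^2$ on $\mathcal U$. Their expectations sum to at least the identity, because $w$ is admissible.

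If $N_j$ is random, then $\mu_j\ge16Lw_j\alpha_j^2$, so its form has norm at most $1/(16L)$. Each deterministic form can be split into equal pieces obeying the same bound. The first inequality therefore fails on $\mathcal U$ with probability at most $ne^{-2L}$. A union bound over the $M$ subspaces completes the proof. ∎

*Proof of Theorem 3.3.* Use the units (3.1), and work on the event of Lemma 3.2. Let $A$ have rows $d_{\omega_i}f_{\omega_i}^*$. A minimizer exists, since $\mathcal Q\subseteq\mathcal T$ is closed and $A$ is bounded below on $\mathcal T$.

Put $\bar x=\Pi_{\mathcal Q}x$, $v=x-\bar x$ and $h=\hat x-\bar x\in\mathcal T$. Comparing the objective at $\hat x$ and at $\bar x$ gives $\|Ah\|_2^2\le2\langle Ah,Av+\widetilde Dg\rangle$. Therefore
$$\frac{\|h\|_2}{\sqrt2}\le\|Ah\|_2\le2\|Av\|_2+2\max_{\mathcal U}\|\Pi_{A\mathcal U}\widetilde Dg\|_2 .$$
By Gaussian concentration and a union bound, with probability at least $1-\delta$ the maximum is at most
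$$\|\widetilde D\|\big(\sqrt\ell+\sqrt{2\log(M/\delta)}\big),\qquad\text{where }\|\widetilde D\|\le2\sqrt{\|w\|_1/m}.$$

For the other term,
$$\mathbb E\|Av\|_2^2=\sum_jw_j|f_j^*v|^2\le\|w\|_\infty\|v\|_2^2,$$
and we apply Markov's inequality. Admissibility forces $\|w\|_\infty\ge1$, so the error bound follows from $\|\hat x-x\|_2\le\|h\|_2+\|v\|_2$.

For the bound on $\kappa_m$, fix one realization of the counts for which Lemma 3.2 holds, take $v=0$, and integrate the Gaussian tail. ∎

## Appendix B. From Bayes risk to minimax risk

We include the version of the minimax theorem used in Section 6.1.

**Lemma B.1.** Let $\mathcal B\subseteq\mathbb R^n$ be bounded and nonempty. Let $N$ be a random precision vector that takes finitely many values and is independent of the signal and the noise. Suppose that $\mathbb E\operatorname{mmse}(N)\le R$ for every finitely supported law on $\mathcal B$. Then for each $R'>R$, some estimator based on $(N,Y^N)$, with values in $\overline{\operatorname{conv}}\,\mathcal B$, has risk at most $R'$ on $\mathcal B$.

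*Proof.* Consider only estimators with values in $\overline{\operatorname{conv}}\,\mathcal B$. Their losses are uniformly bounded and uniformly Lipschitz in $x\in\mathcal B$. The law of $(N,Y^N)$ is Lipschitz in $x$ in total variation. Hence all their risk functions share a Lipschitz constant. It therefore suffices to achieve risk below $R''=(R+R')/2$ on a sufficiently fine finite net $\mathcal N\subseteq\mathcal B$.

The vectors in $\mathbb R^{\mathcal N}$ that dominate some risk vector form a convex set, because estimators can be averaged and the loss is convex. Suppose this set misses $(-\infty,R'')^{\mathcal N}$. A separating hyperplane then gives a probability vector on $\mathcal N$ under which every such estimator has average risk at least $R''$. But the posterior mean takes values in $\operatorname{conv}\mathcal B$ and has average risk at most $R$, a contradiction. ∎
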